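# Convexity and Hardness of Multitask Learning with Adaptive Task Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlexTClus model of Zhong and Kwok clusters tasks separately for each feature by solving a convex problem. Its adaptive version, often the more accurate one, reweights the penalty with a pilot estimate. However, the weights are attached to ranks rather than to tasks, and it is not clear that convexity survives. In this paper, we determine exactly when it does. The pilots that give a convex penalty form a convex cone, which consists of the equilibrium configurations of logarithmic charges in convex external fields. We prove a sharp inequality on this cone, with the zeros of a Laguerre polynomial as the only extremal shape. With $T$ tasks, the widest gap compatible with convexity is thus asymptotically $1.102\,T^{-2/3}$ of the range, and a uniformly random pilot is compatible with probability $T^{-T}e^{O(T)}$. Computationally, the cone is also the boundary of tractability: for every fixed rational pilot shape outside it, the adaptive problem is NP-hard. Moreover, with four tasks and $D$ features, it is NP-hard to approximate within a factor $2^D$. The hardness results hold with the pilot computed from the same data and regularization parameters.

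## 1. Introduction

In multitask learning (MTL), two tasks may agree on one feature and disagree on another. FlexTClus (Zhong & Kwok, 2012) accommodates this by penalizing, for each feature, all pairwise differences between the tasks. The resulting problem is convex, and its proximal step reduces to sorting and pooling. Recently, estimators based on this penalty have been shown to attain minimax rates when few coefficients depart from shared values (Li & Li, 2026).

A uniform penalty also shrinks the differences between distinct clusters. Following the adaptive lasso (Zou, 2006), a common remedy is to downweight the pairs that a pilot estimate places far apart (Bondell & Reich, 2009; Chiquet et al., 2014). In these methods each weight belongs to a fixed pair of coefficients, so convexity is automatic. Adaptive FlexTClus instead gives each weight to a pair of *ranks*, whichever tasks occupy them. This keeps the sorting-based proximal step, and the method ranks first in eight of the twelve synthetic and digit experiments of Zhong & Kwok (2012). To our knowledge, nobody has asked whether it is still convex, or even tractable.

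Penalties that are linear in the order statistics are well known to be convex when their coefficients are monotone (Bach, 2011; Bogdan et al., 2013). For nonconvex sorted objectives, there are proximal methods (Huang et al., 2014; Gagneux et al., 2025) and exact algorithms in fixed dimension (Černý et al., 2019). Hardness is known for separable concave penalties (Chen et al., 2017). However, in all these works the penalty is specified in advance. Here it is a nonlinear function of the data being fitted. One might hope that a good pilot makes the penalty convex, or at least reveals the ordering of the solution.

In this paper, we show that both hopes fail. The coefficients of the adaptive penalty are the forces between logarithmic charges placed at the pilot values. Hence, the penalty is convex exactly when these values are the Fekete points (the energy minimizers) of a convex field. Classically, the equilibrium measure of a convex field has connected support (Saff & Totik, 1997). The quantitative spacing estimates known to us, such as those of Levin & Lubinsky (2001) for the related zeros of orthogonal polynomials, need regularity of the field and have unspecified constants. We prove an inequality that holds for every convex field and every number of points, and that is sharp at every position. It shows that convexity leaves no room for separated clusters.

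Computationally, we prove a dichotomy: each pilot shape gives either a convex problem or an NP-hard one. The main obstacle is that a reduction cannot choose the weights, and has to make the unweighted model produce them.

**Notation**: A prime denotes the transpose, and $\mathbf U_{d\cdot}$ and $\mathbf u_t$ are the $d$th row and $t$th column of $\mathbf U$. The sorted entries of a vector $\mathbf u$ are $u_{(1)}\le\dots\le u_{(T)}$. All proofs are in the Appendix.

## 2. The Model

There are $T\ge3$ tasks and $D$ features, and task $t$ has data $(\mathbf X^{(t)},\mathbf y^{(t)})$. For $\lambda_1,\lambda_2,\lambda_3>0$, FlexTClus solves

$$\min_{\mathbf U,\mathbf V}\ \sum_{t}\|\mathbf y^{(t)}-\mathbf X^{(t)}(\mathbf u_t+\mathbf v_t)\|^2+\lambda_1\sum_d\sum_{i<j}|U_{di}-U_{dj}|+\lambda_2\|\mathbf U\|_F^2+\lambda_3\|\mathbf V\|_F^2. \tag{1}$$

Its unique solution gives the *pilot* $\mathbf W^*=\mathbf U^*+\mathbf V^*$.

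### 2.1. Rank-Weighted Clustering of Task Parameters

We call a sorted row of the pilot its *profile*, written $\mathbf p=(p_1<\dots<p_T)$. Ties are excluded, as they give infinite weights. In Section 2.4 of Zhong & Kwok (2012), the difference between the entries of ranks $i$ and $j$ is weighted by the reciprocal of the corresponding pilot difference. The penalty on a row is therefore

$$\Omega_{\mathbf p}(\mathbf u)=\sum_{i<j}\frac{u_{(j)}-u_{(i)}}{p_j-p_i}=\sum_{k=1}^TF_k(\mathbf p)\,u_{(k)},\qquad F_k(\mathbf p)=\sum_{j\ne k}\frac1{p_k-p_j}.$$

With $\mathbf p^{(d)}$ the profile of row $d$, the adaptive problem is

$$\min_{\mathbf U,\mathbf V}\ \sum_{t}\|\mathbf y^{(t)}-\mathbf X^{(t)}(\mathbf u_t+\mathbf v_t)\|^2+\lambda_1\sum_d\Omega_{\mathbf p^{(d)}}(\mathbf U_{d\cdot})+\lambda_2\|\mathbf U\|_F^2+\lambda_3\|\mathbf V\|_F^2. \tag{2}$$

We use the same $\lambda_i$'s in (1) and (2). Our hardness results then also hold when the two stages are tuned separately.

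### 2.2. Properties

Let $g_k=p_{k+1}-p_k$, and let $d_{kj}$ be the distance from $p_j$ to the interval $[p_k,p_{k+1}]$. Define

$$\Phi_k(\mathbf p)=\sum_{j\ne k,k+1}\varphi\Big(\frac{d_{kj}}{g_k}\Big),\qquad \varphi(r)=\frac1{r(r+1)},$$

and let $\mathcal K_T$ be the set of profiles for which $\Omega_{\mathbf p}$ is convex. The first Proposition describes this set. Condition (ii) is the standard monotonicity criterion, and (iv) is in the spirit of Stieltjes' electrostatics (Szegő, 1975, §6.7).

**Proposition 1.** *The following are equivalent:*

- *(i) $\mathbf p\in\mathcal K_T$;*
- *(ii) $F_1(\mathbf p)\le\dots\le F_T(\mathbf p)$;*
- *(iii) $\Phi_k(\mathbf p)\le2$ for $k=1,\dots,T-1$;*
- *(iv) $\mathbf p$ minimizes $\sum_kQ(x_k)-\sum_{i<j}\log|x_j-x_i|$ over $\mathbf x\in\mathbb R^T$, for some convex $Q:\mathbb R\to\mathbb R$.*

*The set $\mathcal K_T$ is a convex cone, invariant under translation and reflection. Problem (2) is convex if and only if all its profiles lie in $\mathcal K_T$, however large $\lambda_2$ and $\lambda_3$ are.*

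In particular, an accurate pilot destroys convexity whenever there is a nontrivial clustering to be found.

**Corollary 1.** *Suppose that a row of the true weight matrix takes at least two values, that some value is repeated, and that distinct values differ by at least $\rho$. If the pilot estimates this row with entrywise error at most $\rho/8$, then (2) is not convex.*

How far from uniform can a profile in $\mathcal K_T$ be? Bounding each term in (iii) shows that no gap exceeds $\sqrt{2/(T-2)}$ of the range, but this has the wrong order. Let

$$0=\ell_1<\ell_2<\dots<\ell_T$$

be the zeros of $xL^{(1)}_{T-1}(x)$, where $L^{(1)}_{T-1}$ is the generalized Laguerre polynomial. The next Theorem shows that this one profile is extremal at all positions simultaneously.

**Theorem 1.** *We have $\boldsymbol\ell\in\mathcal K_T$, and every $\mathbf p\in\mathcal K_T$ satisfies*

$$\frac{p_{k+1}-p_1}{p_k-p_1}\le\frac{\ell_{k+1}}{\ell_k},\qquad k=2,\dots,T-1.$$

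*If equality holds for some $k$, then $\mathbf p-p_1\mathbf 1$ is a multiple of $\boldsymbol\ell$.*

By Proposition 1, this holds for the Fekete points of every convex field. It also determines the widest possible gap.

**Corollary 2.** *For all sufficiently large $T$,*

$$\max_{\mathbf p\in\mathcal K_T}\max_k\frac{p_{k+1}-p_k}{p_T-p_1}=1-\frac{\ell_{T-1}}{\ell_T}=\frac{\alpha_1-\alpha_2+o(1)}{(2T)^{2/3}},$$

*where $\alpha_1\approx-2.338$ and $\alpha_2\approx-4.088$ are the first two zeros of the Airy function.*

Moreover, convexity is superexponentially rare even when there are no clusters.

**Theorem 2.** *There are absolute constants $0<c<C$ such that, if $\mathbf p$ is a sorted sample of $T$ independent uniform variables on $[0,1]$, then*

$$(c/T)^T\le\Pr(\mathbf p\in\mathcal K_T)\le(C/T)^T.$$

### 2.3. Optimization

#### 2.3.1. The Proximal Step

For each row, the proximal step minimizes $\|\mathbf u-\hat{\mathbf u}\|^2+\mu\Omega_{\mathbf p}(\mathbf u)+\nu\|\mathbf u\|^2$. The usual argument (Zhong & Kwok, 2011; Bogdan et al., 2013) does not need convexity. Permuting $\mathbf u$ into the order of $\hat{\mathbf u}$ cannot increase the first term, and leaves the others unchanged. With the order fixed, $\Omega_{\mathbf p}$ is linear, and the step is an isotonic regression.

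Thus, the step is exact for every profile. If all the Gram matrices $\mathbf X^{(t)\prime}\mathbf X^{(t)}$ equal $n\mathbf I$, then eliminating $\mathbf V$ reduces (2) to one such step per row.

#### 2.3.2. Time Complexity

In general, exact steps do not give a global solution. The next Theorem shows that, unless P = NP, no profile outside $\mathcal K_T$ is tractable. An instance consists of rational data and rational $\lambda_i$'s.

**Theorem 3.** *Fix $T\ge3$ and a rational profile $\mathbf p$. Consider the instances in which every row of the pilot has a positive multiple of $\mathbf p$ as its profile.*

1. *If $\mathbf p\in\mathcal K_T$, then (2) is solvable in polynomial time.*
2. *If $\mathbf p\notin\mathcal K_T$, then computing the optimal value of (2) is NP-hard, and (2) can have $2^{D-1}$ strict local minima.*

The difficulty is not caused by poor conditioning alone, nor by the demand for an exact answer.

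**Theorem 4.**

1. *For $T=3$ and any fixed $\epsilon>0$, computing the optimal value of (2) is NP-hard even if each task's Gram matrix has condition number at most $1+\epsilon$.*
2. *For $T=4$, it is NP-hard to approximate the optimal value of (2) within a factor $2^D$.*

Convexity can be restored by constraining each row of $\mathbf U$ to follow the order of the pilot. The penalty is then linear, and the proximal step is still an isotonic regression. By Theorem 3, however, this defines a different estimator unless P = NP.

## 3. Examples

**Three tasks.** The positive zeros of $xL_2^{(1)}(x)$ are $3\pm\sqrt3$. The penalty is convex exactly when neither gap exceeds $1+\sqrt3$ times the other. For a uniform sample, this has probability $2\sqrt3-3\approx0.46$.

**An outlier task.** By Theorem 1, convexity allows the top task to be separated from the rest by at most $1-\ell_{T-1}/\ell_T$ of the range. For $T=3,4,5$, this fraction is about $0.732$, $0.574$ and $0.477$.

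**Equally spaced tasks.** Here the sum defining $\Phi_k$ telescopes, and

$$\Phi_k=2-\frac1k-\frac1{T-k}\le2-\frac4T. \tag{3}$$

The penalty is convex, but the margin at the central gaps is only of order $1/T$.

## 4. Conclusion and Future Work

We characterized the pilots for which adaptive FlexTClus is convex, and showed that they cannot contain well-separated clusters. For every other pilot shape the problem is NP-hard, although each proximal step can be computed exactly. The hardness results concern the worst case, and do not contradict the good accuracy observed in practice. It remains open whether proximal methods reach the global solution under random designs, and whether the first equality in Corollary 2 holds for every $T$.

## A. Proofs

### A.1. Proposition 1 and Corollary 1

If (ii) holds, the rearrangement inequality gives $\Omega_{\mathbf p}(\mathbf u)=\max_\pi\sum_kF_ku_{\pi(k)}$, which is convex.

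Conversely, suppose $F_k>F_{k+1}$. Take a sorted $\mathbf u$ whose only tie is $u_k=u_{k+1}$, and add $-\theta$ and $\theta$ to these two entries. For small $|\theta|$, the penalty changes by $-(F_k-F_{k+1})|\theta|$. Adding a smooth function cannot remove this concave kink. This proves (i)⇔(ii), and also the claim about (2).

Direct subtraction gives $g_k(F_{k+1}-F_k)=2-\Phi_k$, so (ii)⇔(iii).

The energy in (iv) is symmetric, and it is convex on the set of increasing vectors. So $\mathbf p$ minimizes it if and only if $F_k(\mathbf p)\in\partial Q(p_k)$ for all $k$. A convex $Q$ with these subgradients exists if and only if (ii) holds.

Finally, $\varphi$ is convex on $(0,\infty)$, and $g_k,d_{kj}$ are linear functions of the increasing vector $\mathbf p$. Hence $g_k\Phi_k-2g_k$ is a sum of perspective functions and a linear term, so it is convex and positively homogeneous. By (iii), $\mathcal K_T$ is a convex cone with the stated invariances. ∎

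For Corollary 1, consider the pilot gap between a cluster with at least two tasks and an adjacent cluster. Its length is at least $3\rho/4$, and a pilot value other than its endpoints lies within $\rho/4$ of it. Thus $\Phi_k\ge\varphi(1/3)=9/4>2$. ∎

### A.2. Theorem 1

By Laguerre's equation, $y(x)=xL_{T-1}^{(1)}(x)$ satisfies

$$xy''-xy'+Ty=0, \tag{4}$$

where primes on functions denote derivatives. Since $F_k(\boldsymbol\ell)=y''(\ell_k)/(2y'(\ell_k))$, we obtain

$$F_k(\boldsymbol\ell)=\tfrac12\qquad(k=2,\dots,T). \tag{5}$$

As $F_1(\boldsymbol\ell)<0$, it follows that $\boldsymbol\ell\in\mathcal K_T$.

*Step 1: linearization.* Let $\mathbf p\in\mathcal K_T$, translated so that $p_1=0$. Define

$$f_k=-\frac{d}{d\theta}F_k(\boldsymbol\ell+\theta\mathbf p)\Big|_{\theta=0}=\sum_{j\ne k}\frac{p_k-p_j}{(\ell_k-\ell_j)^2}.$$

Since $\mathcal K_T$ is a convex cone, $F_{k+1}-F_k\ge0$ at $\boldsymbol\ell+\theta\mathbf p$ for all $\theta\ge0$. For $k\ge2$, this difference vanishes at $\theta=0$ by (5), so its derivative there is nonnegative. Also, all the terms of $f_T$ are positive. Hence

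$$f_2\ge f_3\ge\dots\ge f_T>0. \tag{6}$$

*Step 2: a Markov generator.* Index vectors by $2,\dots,T$, and put $\eta_k=p_k/\ell_k$. We have

$$p_k-p_j=\eta_k(\ell_k-\ell_j)+\ell_j(\eta_k-\eta_j),$$

with the last term absent for $j=1$. By (5),

$$\mathbf f=(\tfrac12\mathbf I-\mathbf G)\boldsymbol\eta,\qquad(\mathbf G\boldsymbol\eta)_k=\sum_{j\ge2,\,j\ne k}\frac{\ell_j(\eta_j-\eta_k)}{(\ell_j-\ell_k)^2}. \tag{7}$$

For small $\delta>0$, the matrix $\boldsymbol\Pi=\mathbf I+\delta\mathbf G$ is stochastic. Solving (7) gives

$$\boldsymbol\eta=\delta\sum_{n\ge0}(1+\delta/2)^{-n-1}\boldsymbol\Pi^n\mathbf f. \tag{8}$$

*Step 3: monotonicity.* We check that $\boldsymbol\Pi$ is stochastically monotone in the sense of Daley (1968). Let $\mathbf h^m$ be the indicator vector of $\{2,\dots,m\}$, where $2\le m<T$. Then

$$(\boldsymbol\Pi\mathbf h^m)_k=\begin{cases}1-\delta\sum_{j>m}\ell_j/(\ell_j-\ell_k)^2,&k\le m,\\[2pt] \delta\sum_{2\le j\le m}\ell_j/(\ell_k-\ell_j)^2,&k>m.\end{cases}$$

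Each expression is strictly decreasing in $k$. For small $\delta$, all values of the first exceed all values of the second. So $\boldsymbol\Pi\mathbf h^m$ is strictly decreasing.

Every nonincreasing vector is a constant plus a nonnegative combination of the $\mathbf h^m$'s. Thus $\boldsymbol\Pi$ fixes the constant vectors, and maps all other nonincreasing vectors to strictly decreasing ones. By (6) and (8), $\boldsymbol\eta$ is either constant or strictly decreasing. This gives both the inequality and its equality case. ∎

### A.3. Corollary 2

We use two classical facts on Laguerre zeros (Szegő, 1975, §§6.31–6.32; DLMF, §18.16). For $k\ge2$, and for fixed $m$ as $T\to\infty$,

$$\ell_k>\frac{\pi^2(k-1)^2}{4T},\qquad \ell_{T+1-m}=4T+2^{2/3}\alpha_m(4T)^{1/3}+o(T^{1/3}). \tag{9}$$

The first is the bound $\ell_k>j_{1,k-1}^2/(4T)$, where the Bessel zeros satisfy $j_{1,m}>m\pi$. The second gives the stated asymptotics of $1-\ell_{T-1}/\ell_T$, and this value is attained by $\mathbf p=\boldsymbol\ell$.

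For the upper bound, reflection lets us assume $k\ge T/2$. By Theorem 1,

$$\frac{g_k}{p_T-p_1}\le\frac{g_k}{p_{k+1}-p_1}\le1-\frac{\ell_k}{\ell_{k+1}}.$$

It remains to show that $\ell_{k+1}/\ell_k\le\ell_T/\ell_{T-1}$ for $T/2\le k\le T-2$.

Put $x=e^s$ and $v(s)=x^{-1/2}e^{-x/2}y(x)$. Then (4) becomes

$$v''+\omega(e^s)v=0,\qquad\omega(x)=\tfrac14\big(x(4T-x)-1\big).$$

For large $T$, (9) gives $\ell_{T-1}>2T$, $\omega_0:=\omega(\ell_{T-1})>0$ and $\ell_k\ge4T-\ell_{T-1}$. Since $\omega$ is concave and symmetric about $2T$, we have $\omega\ge\omega_0$ on $[\ell_k,\ell_{k+1}]$ and $\omega\le\omega_0$ on $[\ell_{T-1},\ell_T]$. Sturm's comparison theorem yields

$$\log(\ell_{k+1}/\ell_k)\le\pi/\sqrt{\omega_0}\le\log(\ell_T/\ell_{T-1}).\qquad∎$$

### A.4. Theorem 2

*Upper bound.* The probability is at most $T!\,\mathrm{vol}(\mathcal E)$, where

$$\mathcal E=\{(p_2,\dots,p_T):(0,p_2,\dots,p_T)\in\mathcal K_T,\ p_T\le1\}.$$

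We change variables by the linear map $\mathbf p\mapsto\mathbf f$ of (7). Its determinant follows from a spectral calculation of the kind in Ahmed et al. (1979).

Write $b(b^m-a^m)=ma^m(b-a)+(b-a)^2r_m(a,b)$, where $r_m$ is a polynomial of degree less than $m$ and $r_0=0$. By (5), $\mathbf G$ maps the vector $(\ell_k^m)_k$ to the vector with entries

$$-\tfrac m2\ell_k^m+\sum_{j=1}^Tr_m(\ell_k,\ell_j)-r_m(\ell_k,\ell_k).$$

So $\mathbf G$ is triangular in the basis given by $m=0,\dots,T-2$, and $\det(\frac12\mathbf I-\mathbf G)=(T-1)!/2^{T-1}$. The coefficients of $L^{(1)}_{T-1}$ give $\prod_{k\ge2}\ell_k=T!$. Hence the map has determinant $1/(T2^{T-1})$.

By antisymmetry, $\sum_k\ell_k(\mathbf G\boldsymbol\eta)_k=0$. On $\mathcal E$, we therefore have $\sum_k\ell_kf_k=\frac12\sum_kp_k\le T/2$. Together with (6), this places $\mathbf f$ in a simplex of volume

$$\frac{(T/2)^{T-1}}{(T-1)!\prod_{m=2}^Ts_m},\qquad s_m=\sum_{k\le m}\ell_k\ge\frac{\pi^2(m-1)^3}{12T},$$

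where the inequality uses (9). Thus, by Stirling's formula,

$$\Pr(\mathbf p\in\mathcal K_T)\le\frac{T^{T+1}}{\prod_ms_m}\le\frac{(12/\pi^2)^{T-1}T^{2T}}{((T-1)!)^3}\le(C/T)^T.$$

*Lower bound.* Suppose that $p_1\in[0,\frac12]$ and that all gaps lie in $[\frac1{4T},\frac1{4T}(1+\frac1T)]$. Then $p_T<1$. Each term of $\Phi_k$ is at most $(1+1/T)^2$ times its value for equal spacing. By (3), $\Phi_k\le2(1-2/T)(1+1/T)^2\le2$. This event has probability $\frac12T!\,(4T^2)^{-(T-1)}\ge(c/T)^T$. ∎

### A.5. Prescribing the Pilot

**Lemma 1.** *Let $\lambda_1=2$, and let all the following quantities be rational. Suppose that the entries within each row of $\mathbf W$ differ by more than $2/\lambda_3$, and that $\mathbf S_1,\dots,\mathbf S_T$ are symmetric matrices with eigenvalues in $(\frac1{\lambda_2+\lambda_3},\frac1{\lambda_2})$. Put*

$$Z_{dt}=\sum_j\operatorname{sign}(W_{dt}-W_{dj}),\qquad\mathbf U^\circ=\frac{\lambda_3\mathbf W-\mathbf Z}{\lambda_2+\lambda_3},\qquad\mathbf m_t=\mathbf u_t^\circ+\mathbf S_t\mathbf z_t.$$

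*Then rational data with pilot $\mathbf W$ can be constructed in polynomial time, such that minimizing (2) over $\mathbf V$ leaves $J(\mathbf U)+c_0$. Here,*

$$J(\mathbf U)=q(\mathbf U)+2\sum_d\Omega_{\mathbf p^{(d)}}(\mathbf U_{d\cdot}),\qquad q(\mathbf U)=\sum_t(\mathbf u_t-\mathbf m_t)'\mathbf S_t^{-1}(\mathbf u_t-\mathbf m_t),$$

*and $c_0=\lambda_2\sum_t\mathbf m_t'(\mathbf I-\lambda_2\mathbf S_t)^{-1}\mathbf m_t\ge0$.*

*Proof.* Drop the index $t$, and set

$$\mathbf B=\mathbf S^{-1}-\lambda_2\mathbf I,\qquad\mathbf A=(\mathbf B^{-1}-\mathbf I/\lambda_3)^{-1},\qquad\mathbf b=\mathbf B^{-1}\mathbf S^{-1}\mathbf m.$$

Both matrices are positive definite. To find a rational $\mathbf X$ with $\mathbf X'\mathbf X=\mathbf A$, take an $LDL'$ factorization and write each pivot $a/b=ab/b^2$ as a sum of rational squares, using the binary expansion of $ab$. Let $\mathbf y=\mathbf X\mathbf b$.

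The optimal $\mathbf v$ is $\mathbf B(\mathbf b-\mathbf u)/\lambda_3$. It leaves $(\mathbf u-\mathbf b)'\mathbf B(\mathbf u-\mathbf b)+\lambda_2\|\mathbf u\|^2$, and these terms sum to $q+c_0$.

The rows of $\mathbf U^\circ$ have the same strict order as those of $\mathbf W$. So the pairwise penalty in (1) has gradient $2\mathbf Z$ at $\mathbf U^\circ$, while $\nabla q(\mathbf U^\circ)=-2\mathbf Z$. Hence $\mathbf U^*=\mathbf U^\circ$ and $\mathbf V^*=(\mathbf Z+\lambda_2\mathbf U^\circ)/\lambda_3$, whose sum is $\mathbf W$. ∎

For a $D\times T$ matrix $\boldsymbol\zeta$, let $\mathbf U(\boldsymbol\zeta)$ be the minimizer of $q(\mathbf U)+2\langle\boldsymbol\zeta,\mathbf U\rangle$. Its columns are

$$\mathbf u_t(\boldsymbol\zeta)=\mathbf u_t^\circ+\mathbf S_t(\mathbf z_t-\boldsymbol\zeta_t). \tag{10}$$

### A.6. Theorem 3

If $\mathbf p\in\mathcal K_T$, each row penalty is a maximum of $T!$ linear functions. As $T$ is fixed, (2) is a convex quadratic program of polynomial size, and so is (1). This proves part 1.

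Otherwise, fix $k$ with $F_k>F_{k+1}$, where $F=F(\mathbf p)$. Put

$$\tau=k+1,\qquad\bar F=(F_k+F_\tau)/2,\qquad\kappa=(F_k-F_\tau)/2>0.$$

We reduce from MAX-CUT (Garey & Johnson, 1979). Given a simple graph with $N$ vertices and Laplacian $\boldsymbol\Lambda$, use the features $0,1,\dots,N$. The role of feature 0 is to bring tasks $k$ and $\tau$ together in the adaptive problem while the pilot keeps them apart. Let $s$ be a sufficiently large integer. Both $s$ and all implied constants depend only on $\mathbf p$.

*Construction.* Take $\lambda_3=1$ and $\lambda_2=1/(Ns^3)$. Rows $1,\dots,N$ of $\mathbf W$ equal $s\mathbf p$. Row 0 is $s\mathbf p$ with entries $\tau$ and $T$ exchanged, so that task $\tau$ is on top. For $d\ge1$, write

$$c_t=Z_{dt}=2t-T-1,\qquad a_t=U^\circ_{dt}=sp_t+O(1).$$

Let $\mathbf S_t=\mathbf I$ for $t\ne\tau$, and

$$\mathbf S_\tau=\begin{bmatrix}N\beta^2+1&-\beta\mathbf 1'\\-\beta\mathbf 1&2\mathbf I+\boldsymbol\Lambda/N\end{bmatrix},\qquad\beta=\frac{a_\tau-a_k+2c_\tau-c_k-\bar F/s}{T-1-F_T/s}.$$

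Note that $\beta$ is positive and of order $s$. The quadratic form of $\mathbf S_\tau-\mathbf I$ is $\sum_{d\ge1}(\beta h_0-h_d)^2$ plus that of $\boldsymbol\Lambda/N$. So the eigenvalues of $\mathbf S_\tau$ lie in $[1,N\beta^2+3]$, and Lemma 1 applies.

For $\boldsymbol\sigma\in[-1,1]^N$, let $\zeta^{\boldsymbol\sigma}_{dt}=F_r/s$, where $r$ is the rank of $W_{dt}$ in its row, except that

$$\zeta^{\boldsymbol\sigma}_{dk}=(\bar F+\kappa\sigma_d)/s,\qquad\zeta^{\boldsymbol\sigma}_{d\tau}=(\bar F-\kappa\sigma_d)/s\qquad(d\ge1).$$

Let $J_{\boldsymbol\sigma}=q+2\langle\boldsymbol\zeta^{\boldsymbol\sigma},\cdot\rangle$. By (10), $\boldsymbol\Lambda\mathbf 1=\mathbf 0$ and the choice of $\beta$,

$$U_{d\tau}(\boldsymbol\zeta^{\mathbf 0})=U_{dk}(\boldsymbol\zeta^{\mathbf 0})=sp_k+O(1)\qquad(d\ge1). \tag{11}$$

*Localization.* Call $\boldsymbol\zeta$ *small* if its entries are at most $\|F\|_\infty/s$ in absolute value. Every $\boldsymbol\zeta^{\boldsymbol\sigma}$ is small. Since $\Omega_{s\mathbf p}$ is $(\|F\|_\infty/s)$-Lipschitz in each coordinate, every minimizer of $J$ equals $\mathbf U(\boldsymbol\zeta)$ for a small $\boldsymbol\zeta$, namely $\boldsymbol\zeta=-\nabla q/2$.

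Let $\mathcal R$ be the open set of matrices whose rows satisfy all the strict order relations of $\mathbf W$, except possibly the one between tasks $k$ and $\tau$ in rows $d\ge1$. For every small $\boldsymbol\zeta$, (10) gives the following estimates on $\mathbf U(\boldsymbol\zeta)$.

- For $t\ne\tau$, we have $U_{dt}=W_{dt}+O(1)$ in all rows.
- For $d\ge1$, row $d$ of $\mathbf S_\tau$ has $\ell_1$-norm at most $\beta+4$. By (11), $U_{d\tau}=sp_k+O(1)$.
- Finally, $U_{0\tau}=a_T+(N\beta^2+1)(T-1+O(1/s))+O(N\beta)\ge a_T$.

The gaps of $\mathbf W$ are of order $s$, so $\mathbf U(\boldsymbol\zeta)\in\mathcal R$.

*The optimal value.* On $\mathcal R$, tasks $k$ and $\tau$ contribute

$$\big(\bar F(U_{dk}+U_{d\tau})-\kappa|U_{d\tau}-U_{dk}|\big)/s$$

to the penalty of row $d\ge1$. Hence $J=\min_{\boldsymbol\sigma\in\{\pm1\}^N}J_{\boldsymbol\sigma}$ on $\mathcal R$. This set contains the minimizers of $J$ and of every $J_{\boldsymbol\sigma}$, so $\min J=\min_{\boldsymbol\sigma}\min J_{\boldsymbol\sigma}$.

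The linear function $J_{\boldsymbol\sigma}-J_{\mathbf 0}$ vanishes at $\mathbf U(\boldsymbol\zeta^{\mathbf 0})$ by (11). Completing the square gives

$$\min J_{\boldsymbol\sigma}=\min J_{\mathbf 0}-\frac{\kappa^2}{s^2}\boldsymbol\sigma'\Big(3\mathbf I+\frac{\boldsymbol\Lambda}N\Big)\boldsymbol\sigma=\min J_{\mathbf 0}-\frac{\kappa^2}{s^2}\Big(3N+\frac{4\,\mathrm{cut}(\boldsymbol\sigma)}N\Big). \tag{12}$$

As $c_0$ and $\min J_{\mathbf 0}$ are computable in polynomial time, the optimal value of (2) determines the size of the maximum cut.

*Local minima.* At $\mathbf U(\boldsymbol\zeta^{\boldsymbol\sigma})$, we have

$$U_{d\tau}-U_{dk}=\frac\kappa s\big[(3\mathbf I+\boldsymbol\Lambda/N)\boldsymbol\sigma\big]_d.$$

This has sign $\sigma_d$, because $\sigma_d(\boldsymbol\Lambda\boldsymbol\sigma)_d\ge0$. So $J=J_{\boldsymbol\sigma}$ near this point, and the $2^N$ sign vectors give distinct strict local minima. ∎

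### A.7. Theorem 4

*Part 1.* Use only the features $1,\dots,N$, with $\boldsymbol\Lambda$ as above. Let every row of $\mathbf W$ be $(0,\frac18,\frac12)$, so that $F=(-10,\frac{16}3,\frac{14}3)$. Take $\lambda_3=1/\lambda_2=10^6$, and let $(a_1,a_2,a_3)$ be the common row of $\mathbf U^\circ$. For a rational $0<\gamma\le0.1$, set

$$\mathbf S_1=\mathbf S_2=10^{-3}\mathbf I,\qquad\mathbf S_3=\theta(\mathbf I+\gamma\boldsymbol\Lambda/N),\qquad\theta=(a_3-a_2+0.005)/3\approx0.127.$$

Lemma 1 applies. As $\gamma\to0$, the condition numbers of its Gram matrices tend to 1, uniformly in $N$.

Let row $d$ of $\boldsymbol\zeta^{\boldsymbol\sigma}$ be $(-10,\,5+\sigma_d/3,\,5-\sigma_d/3)$. We claim that

$$\Omega_{\mathbf p}(\mathbf u)\ge F_1u_1+F_2\min(u_2,u_3)+F_3\max(u_2,u_3),$$

with equality if $u_1$ is smallest. Indeed, assume $u_2\le u_3$. If $u_2\le u_1\le u_3$, the two sides differ by $(F_2-F_1)(u_1-u_2)\ge0$. If $u_1\ge u_3$, they differ by $(F_2-F_1)(u_3-u_2)+(F_3-F_1)(u_1-u_3)\ge0$. Thus $J\ge\min_{\boldsymbol\sigma\in\{\pm1\}^N}J_{\boldsymbol\sigma}$ everywhere, with equality if task 1 is lowest in all rows.

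By (10), each row of $\mathbf U(\boldsymbol\zeta^{\mathbf 0})$ is within $10^{-4}$ of $(0.008,0.12,0.12)$, and its last two entries are equal. Passing to $\boldsymbol\zeta^{\boldsymbol\sigma}$ moves only these two entries, each by at most $\theta(1+2\gamma)/3<0.06$. So task 1 remains lowest. As in (12),

$$\min J=\min J_{\mathbf 0}-\frac19\Big((10^{-3}+\theta)N+\frac{4\theta\gamma}N\max_{\boldsymbol\sigma}\mathrm{cut}(\boldsymbol\sigma)\Big).$$

*Part 2.* We reduce from positive one-in-three satisfiability, which is NP-complete (Garey & Johnson, 1979). Its input is a 0/1 matrix $\mathbf E$ with $N$ columns, at most $N^3$ rows, and three ones per row. The question is whether $\mathbf E\boldsymbol\xi=\mathbf 1$ for some $\boldsymbol\xi\in\{0,1\}^N$. We may assume that $N$ is large.

Use the features $0,\dots,N$, and let a tilde denote restriction to the features $1,\dots,N$. Put $M=4^N$ and $\lambda_3=1/\lambda_2=M^{10}$. Row 0 of $\mathbf W$ is $M^2(1,2,3,4)$, and the other rows are $(0,\frac1M,1-\frac1M,1)$. Every row of $\mathbf Z$ is then $(-3,-1,1,3)$. With $\mathbf H=\mathbf I+M\mathbf E'\mathbf E$ and $\mathbf e=-\mathbf H^{-1}\mathbf 1-\frac13\mathbf 1$, set

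$$\mathbf S_1=\mathbf S_4=\mathbf I/M,\qquad\mathbf S_3=\mathbf I,\qquad\mathbf S_2=\begin{bmatrix}1+\mathbf e'\mathbf H\mathbf e&\mathbf e'\\\mathbf e&\mathbf H^{-1}\end{bmatrix}.$$

The Schur complement formula gives

$$\mathbf h'\mathbf S_2^{-1}\mathbf h=\|\tilde{\mathbf h}\|^2+M\|\mathbf E\tilde{\mathbf h}\|^2+(h_0-\mathbf e'\mathbf H\tilde{\mathbf h})^2. \tag{13}$$

Since $\|\mathbf H\|=O(N^3M)$ and $\|\mathbf e\|^2=O(N)$, both $\|\mathbf S_2\|$ and $\|\mathbf S_2^{-1}\|$ are at most $M^3$. So Lemma 1 applies. It gives $c_0\le1$, $m_{0t}=O(M^2)$, and

$$(m_{d1},\dots,m_{d4})=(0,\tfrac13,2,1)+O(1/M)\qquad(d\ge1).$$

In particular, every entry of $\mathbf E\tilde{\mathbf m}_2$ is $1+O(1/M)$.

Suppose that $\mathbf E\boldsymbol\xi=\mathbf 1$. Take $\mathbf U_{d\cdot}=(0,\xi_d,1-\xi_d,1)$ for $d\ge1$. Take $U_{0t}=m_{0t}$ for $t\ne2$, and choose $U_{02}=O(M^2)$ so that the last term of (13) vanishes for $\mathbf h=\mathbf u_2-\mathbf m_2$. Then $q(\mathbf U)=O(N)$, and each row has penalty $O(1)$. The optimal value is therefore $O(N)$.

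Conversely, suppose that $J(\mathbf U)\le\delta^2M$ with $\delta=0.01$. All the terms of $J$ are nonnegative. So $\|\mathbf E\tilde{\mathbf u}_2-\mathbf 1\|_\infty\le2\delta$, and $|U_{d1}|\le2\delta$ and $|U_{d4}-1|\le2\delta$ for $d\ge1$.

In each of these rows, the two lowest entries are joined by a weight $M$, and so are the two highest. The row therefore splits into two pairs of diameter at most $\delta$, with tasks 1 and 4 in different pairs. Hence $U_{d2}$ is within $3\delta$ of some $\xi_d\in\{0,1\}$. It follows that $\|\mathbf E\boldsymbol\xi-\mathbf 1\|_\infty\le11\delta<1$, and so $\mathbf E\boldsymbol\xi=\mathbf 1$.

The optimal value is thus $O(N)$ on satisfiable instances, and at least $10^{-4}\cdot4^N$ on the others. For large $N$, the ratio exceeds $2^{N+1}=2^D$. ∎

## References

Ahmed, S., Bruschi, M., Calogero, F., Olshanetsky, M. A., and Perelomov, A. M. Properties of the zeros of the classical polynomials and of the Bessel functions. *Nuovo Cimento B*, 49, 1979.

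Bach, F. Shaping level sets with submodular functions. In *NIPS*, 2011.

Bogdan, M., van den Berg, E., Su, W., and Candès, E. Statistical estimation and testing via the sorted L1 norm. arXiv:1310.1969, 2013.

Bondell, H. D. and Reich, B. J. Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics*, 65, 2009.

Černý, M., Rada, M., Antoch, J., and Hladík, M. A class of optimization problems motivated by rank estimators in robust regression. arXiv:1910.05826, 2019.

Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. Strong NP-hardness for sparse optimization with concave penalty functions. In *ICML*, 2017.

Chiquet, J., Gutierrez, P., and Rigaill, G. Fast tree inference with weighted fusion penalties. arXiv:1407.5915, 2014.

Daley, D. J. Stochastically monotone Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 10, 1968.

DLMF. *NIST Digital Library of Mathematical Functions*.

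Gagneux, A., Massias, M., and Soubies, E. Proximal operators of sorted nonconvex penalties. arXiv:2506.15315, 2025.

Garey, M. R. and Johnson, D. S. *Computers and Intractability*. Freeman, 1979.

Huang, X., Shi, L., and Yan, M. Nonconvex sorted ℓ1 minimization for sparse approximation. arXiv:1409.8179, 2014.

Levin, E. and Lubinsky, D. S. *Orthogonal Polynomials for Exponential Weights*. Springer, 2001.

Li, X. and Li, Z. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

Saff, E. B. and Totik, V. *Logarithmic Potentials with External Fields*. Springer, 1997.

Szegő, G. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

Zhong, L. W. and Kwok, J. T. Efficient sparse modeling with automatic feature grouping. In *ICML*, 2011.

Zhong, L. W. and Kwok, J. T. Convex multitask learning with flexible task clusters. In *ICML*, 2012. arXiv:1206.4601.

Zou, H. The adaptive lasso and its oracle properties. *JASA*, 101, 2006.
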